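# Distribution of the Resolvent Entries of a Weighted Random Regular Digraph of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousseyroux, Bouchaud and Potters showed that, inside the spectrum, a diagonal resolvent entry of a complex Ginibre matrix tends to a complex Student law. They asked how far this law and its symmetry under inversion extend. We prove that both survive for matrices with boundedly many nonzero entries per row and no rotational invariance.

The matrix is a sum of $d\ge2$ independent uniform permutation matrices, with $d$ fixed, whose entries carry i.i.d. weights. The weights are bounded and bounded away from zero, and they are either symmetric or equal to 1. The disorder need not be weak. Let $z\neq0$ be any point of an explicit open disk such that the weights are not all real multiples of $z$. Given the neighbourhood of a vertex, its unregularized resolvent entry at $z$ converges to a complex Student law whose parameters solve the cavity equations. Finite blocks converge, after centring and scaling, to the spherical ensemble. We also prove that all left and right eigenvectors with eigenvalues tending to such a point have conditionally Gaussian entries, once normalized by a quantile.

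## 1 Introduction

Let $G(z)=(z-M)^{-1}$ be the resolvent of an $N\times N$ random matrix. When $z$ lies inside the limiting spectrum, the entries of $G(z)$ feel the few eigenvalues nearest to $z$, and their law is a microscopic statistic. For Hermitian matrices this law is typically a Cauchy distribution, which is known to be very robust [2, 3].

For a complex Ginibre matrix and $|z|<1$, Bousseyroux, Bouchaud and Potters [1] proved that
$$
G_{11}(z)\xrightarrow{\mathcal L}\bar z+\sqrt{1-|z|^2}\;\Omega,\qquad \Omega\text{ with density }\ \frac1\pi\frac1{(1+|\omega|^2)^2}. \tag{1}
$$
They noticed that $\Omega$ and $1/\Omega$ have the same law, and conjectured that $\Omega$ appears for all reasonable rotationally invariant matrices. Is this Student law as robust as the Cauchy law? What produces its symmetry?

Rotational invariance is not the explanation, as an example in Section 3.2 shows. We go to the opposite extreme and prove the Student law for disordered matrices of fixed degree. These have no Gaussian component, and their entries may be discrete.

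Earlier work on sparse non-Hermitian matrices includes the cavity equations of Rogers and Pérez Castillo [4] and the limiting spectral law at fixed mean degree [5]. For unweighted regular digraphs, Adhikari and Dembo [6] controlled the Hermitized resolvent at regularization $\eta\ge N^{-\varepsilon}$, and He and Huang [7] proved the oriented Kesten–McKay law. These results concern the density of eigenvalues. Here we take $\eta=0$ at finite $N$ and find the limit law of the fluctuations. In the Hermitian setting, bulk universality at fixed degree was recently proved for regular graphs [8, 9] and for weak diagonal disorder [10].

Our proof uses several known ideas. The entropy approach to Gaussian eigenvectors is due to Backhausz and Szegedy [11], for undirected graphs and with a possibly vanishing variance. Its counting functional is a form of Bowen's invariant [12], and an entropy functional evaluated through the logarithmic potential also appears in [8]. We use the entropic Brascamp–Lieb inequality [13], the concavity of the Bethe entropy [14], an argument of Harangi and Virág [15], expansion to exclude steep vectors as in [16], and sampling of the inverse matrix as in [17]. The passage from Gaussian vectors to the resolvent in Section 5.4 appears to be new. It needs no local law and no prior bound on the least singular value.

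Section 2 states the main result, Section 3 treats eigenvectors and explains the symmetry, and Section 4 summarizes. All proofs are in the appendix.

## 2 The distribution of the resolvent elements

Fix $d\ge2$. Let $\sigma_1,\dots,\sigma_d$ be independent uniform permutations of $\{1,\dots,N\}$. Let $a_{c,i}$ be i.i.d. copies of a complex variable $a$, independent of the permutations. Define
$$
(Mu)(i)=\sum_{c=1}^d a_{c,i}\,u(\sigma_ci).
$$
We assume throughout:

**(H)** The law of $a$ has compact support in $\mathbb C\setminus\{0\}$. Either $a$ and $-a$ have the same law, or $a=1$.

Put
$$
\rho^2=\inf_{0<\theta\le1}\big(d\,\mathbb E|a|^{2\theta}\big)^{1/\theta}.
$$
We call $z$ **admissible** if $0<|z|<\rho$ and $\mathbb P(a/z\in\mathbb R)<1$.

The matrix $X=z-M$ is encoded by a bipartite graph of rows and columns. Set $\sigma_0=\mathrm{id}$. Row $i$ is joined to column $\sigma_ci$ by an edge of colour $c\in\{0,\dots,d\}$ and weight $w_{c,i}$, where $w_{0,i}=z$ and $w_{c,i}=-a_{c,i}$ for $c\ge1$.

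This graph is covered by the coloured $(d+1)$-regular tree $\mathbb T$. Fix a row $o$ of $\mathbb T$, with neighbours $y_0,\dots,y_d$, and write $o'=y_0$. Pulling the weights back by the covering that sends $o$ to $i$ gives the **environment** $w_N^{(i)}$ of $i$. It converges in law to the environment $w$ with independent weights on $\mathbb T$.

For $\eta>0$, the cavity equations on the directed edges of $\mathbb T$ read
$$
m_{x\to y}=\Big(\eta+\sum_{y'\sim x,\ y'\ne y}|w_{xy'}|^2m_{y'\to x}\Big)^{-1}. \tag{2}
$$
They have a unique positive solution. We set
$$
t_{xy}=|w_{xy}|^2m_{y\to x},\qquad s_x=\Big(\eta+\sum_{y\sim x}t_{xy}\Big)^{-1},\qquad p_{xy}=s_xt_{xy},
$$
and abbreviate $t_c=t_{oy_c}$ and $p_c=p_{oy_c}$.

**Theorem 2.1.** *Let $0<|z|<\rho$. As $\eta\to0$, each $m_{x\to y}$ converges in probability to a limit in $(0,\infty)$. Its moments of all positive and negative orders are bounded uniformly in $\eta\le1$.*

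Using these limits, define the following functions of the environment:
$$
g=\frac{p_0}{z},\qquad s=s_{o'},\qquad\tilde s=s_o,\qquad\beta=s\tilde s=\frac{p_0(1-p_0)}{|z|^2}.
$$
The *spherical ensemble* of size $n$ is the law of $\Xi_1\Xi_2^{-1}$, where $\Xi_1,\Xi_2$ are independent $n\times n$ complex Ginibre matrices. Each of its entries has the density in (1). Our main result is the following.

**Theorem 2.2.** *Assume (H), let $z$ be admissible and fix $n$. With probability tending to one, $z$ is not an eigenvalue of $M$. Jointly with the environments of $1,\dots,n$,*
$$
\big(G_{ij}(z)\big)_{i,j\le n}\ \xrightarrow{\mathcal L}\ \Big(g_i\,\delta_{ij}+\sqrt{s_i\tilde s_j}\;\Omega_{ij}\Big)_{i,j\le n}.
$$
*Here $(g_i,s_i,\tilde s_i)$ are computed from $n$ independent environments, and $(\Omega_{ij})$ is a spherical matrix independent of them. In particular, given the environment, the limit of $G_{11}(z)$ has density*
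$$
\omega\mapsto\frac1\pi\,\frac{\beta}{(\beta+|\omega-g|^2)^2}.
$$

**Remarks**

- For $a=1$, the admissible points are the non-real $z$ with $|z|<\sqrt d$. Solving (2) at $\eta=0$ gives
$$
g=\frac{(d-1)\bar z}{d^2-|z|^2},\qquad\beta=\frac{d(d-1)(d-|z|^2)}{(d^2-|z|^2)^2}.
$$
Rescaling by $\sqrt d$ and letting $d\to\infty$ gives the parameters in (1).

- The radius in Theorem 2.1 cannot be enlarged. By (2), $t_1$ is stochastically dominated by $|a/z|^2(\eta+t_1+\dots+t_d)$, with $a$ independent. For $|z|>\rho$ this gives $\mathbb Et_1^\theta=O(\eta^\theta)$ for some $\theta\in(0,1]$.

- The limit law of $G_{11}$ gives mass $(1+o(1))\,\mathbb E\beta/r^2$ to $\{|\omega|\ge r\}$ as $r\to\infty$.

## 3 Eigenvectors and the inversion symmetry

### 3.1 Left and right eigenvectors

A **right $k$-wave** is a vector $u\ne0$ on the columns such that $Xu$ is supported on at most $k$ rows, whose balls of radius $4k$ are disjoint trees. A left $k$-wave is a vector $v$ on the rows with the same property for $X^T$. The $0$-waves are the eigenvectors.

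Write $Y_{c,i}(u)=w_{c,i}u(\sigma_ci)$, so that $(Xu)(i)=\sum_cY_{c,i}(u)$. Let $|u|_\delta$ be the $\lceil\delta N\rceil$-th largest modulus of an entry of $u$.

**Theorem 3.1.** *Assume (H). There are $\delta\in(0,1)$ and events $\mathcal G_N$, of probability tending to one, with the following property. Let $z_N\to z$ with $z$ admissible, fix $k$, and take any $M_N\in\mathcal G_N$. Let $u_N,v_N$ be right and left $k$-waves of $z_N-M_N$. Then $|u_N|_\delta$ and $|v_N|_\delta$ are positive. Normalize them to 1, and choose $i$ uniformly. Every limit in law $(w,(Y_c),V)$ of*
$$
\big(w_N^{(i)},\ (Y_{c,i}(u_N))_c,\ v_N(i)\big)
$$
*has the following properties, given $w$:*

1. *$(Y_c)$ is a centred circular Gaussian vector with covariance $\lambda\Sigma$, where $\Sigma=\operatorname{diag}(t)-tt^T/\sum_ct_c$.*
2. *$V$ is a centred circular Gaussian variable with variance $\lambda\tilde s$, and it is independent of each $Y_c$.*

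*The constant $\lambda>0$ is determined by $\mathbb E\,e^{-1/(\lambda s)}=\delta$. The sequence is tight, and the statements about one wave hold without the other.*

Thus $(u_N(i),v_N(i))$ tends to $\sqrt\lambda\,(\sqrt s\,Z,\sqrt{\tilde s}\,Z')$, with $Z,Z'$ independent standard complex Gaussians.

### 3.2 Two symmetries

Rotational invariance does not imply the Student law. Let $M=U(E_1\oplus E_2)U^*$, with $U$ Haar unitary and $E_1,E_2$ independent normalized Ginibre matrices of equal size. This matrix obeys the circular law. By (1), its entry $G_{11}$ tends to $\bar z+\sqrt{1-|z|^2}\,(\Omega_1+\Omega_2)/2$, with $\Omega_1,\Omega_2$ independent. The characteristic function of $\Omega$ is $\varphi(r)=rK_1(r)\sim\sqrt{\pi r/2}\,e^{-r}$. Hence $\varphi(r/2)^2$ is not of the form $\varphi(br)$, and the limit is not a Student law. Conjecture 5.1 of [1] therefore needs an irreducibility assumption.

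The mechanism behind Theorem 2.2 is as follows. Regard a block of $G$ as its graph, an $n$-dimensional subspace of $\mathbb C^{2n}$. Subspaces form a compact set, so limit laws exist even before we know that $G$ is tight.

Theorem 3.1 makes every limit law invariant under a copy of $U(n)\times U(n)$. Exchanging two edges of the graph gives invariance under a second copy. The two copies generate $U(2n)$, so the subspace is uniform. Inversion is the element of $U(2n)$ that exchanges the two halves of $\mathbb C^{2n}$.

## 4 Summary

| Matrix | Limit of $G_{11}$ | Parameters |
|---|---|---|
| GOE or GUE, real $z$ in the bulk | Cauchy | deterministic |
| Complex Ginibre [1] | complex Student | deterministic |
| Fixed degree, $a=1$, $z$ admissible | complex Student | explicit and deterministic |
| Fixed degree, symmetric $a$ as in (H), $z$ admissible | complex Student, given the environment | cavity solution at $\eta=0$ |

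Three questions are not settled here. The quantile normalization leaves open whether $o(N)$ entries of an eigenvector can carry a part of its $\ell^2$ norm. We do not identify $\mathbb E\beta$ with a mean self-overlap. We also do not treat the trace of the resolvent.

## 5 APPENDIX

### 5.1 Reminders

Set $D=d+1$. We relabel the columns by an independent uniform permutation, so that $\sigma_0,\dots,\sigma_d$ become independent and uniform.

**The tree.** The automorphisms of $\mathbb T$ preserving colours and rows form a free group. It acts simply transitively on the rows, on the columns, and on the edges of each colour. "Invariant" refers to this group. The environment is invariant and mixing, and its law is symmetric under the exchange of $o$ and $o'$. For an invariant function of the edges, the sums over the edges at $o$ and at $o'$ have the same mean. We call this *mass transport*.

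**The cavity equations at $\eta>0$.** On families bounded by $1/\eta$, recursion (2) is a strict contraction for the supremum norm of $\log m$. Its solution therefore depends exponentially weakly on distant weights. Direct algebra gives
$$
p_{xy}=p_{yx},\quad \sum_{y\sim x}p_{xy}=1-\eta s_x,\quad s_x=(1-p_{xy})m_{x\to y},\quad p_{xy}(1-p_{xy})=|w_{xy}|^2s_xs_y. \tag{3}
$$

Let $Z$ be the circular Gaussian field on the columns of $\mathbb T$ with covariance $(\eta+X^*X/\eta)^{-1}$. By Schur complements, $Z_y$ has variance $s_y$. If a row $x$ is removed, its neighbours become independent, with variances $m_{y\to x}$. Restoring the row multiplies their density by $\exp(-|\sum_yw_{xy}Z_y|^2/\eta)$. Hence
$$
\operatorname{Cov}\big(w_{xy}Z_y,\ w_{xy'}Z_{y'}\big)=t_{xy}\delta_{yy'}-s_xt_{xy}t_{xy'}. \tag{4}
$$
The same holds on the rows, with $X^T$ in place of $X$.

If the weighted graphs converge locally to $(\mathbb T,w)$, then
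$$
\frac1N\log\det(\eta^2+X^*X)\to\sum_c\mathbb E\log(1-p_c)-2\,\mathbb E\log s_o. \tag{5}
$$
Indeed, the limit of the left side has derivative $2\mathbb Es_o$ in $\eta$. The right side equals
$$
2\mathbb E\log\Big(\eta+\sum_ct_c\Big)-\sum_c\mathbb E\log\big(1+|w_{oy_c}|^2m_{o\to y_c}m_{y_c\to o}\big).
$$
It has the same derivative, because the derivatives of the messages cancel by (3). Both sides are $2\log\eta+o(1)$ as $\eta\to\infty$.

**Entropy.** We write $H$ for entropy with respect to counting measure in discrete variables and Lebesgue measure in continuous ones. Relative entropy is weakly lower semicontinuous, and it is the increasing limit of its values on refining partitions that generate the σ-field. Two consequences will be used for weakly convergent laws with a bounded moment of some positive order.

- **(E1)** Entropy is upper semicontinuous. To see this, compare with a reference density of polynomial decay.
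- **(E2)** If $Z$ is an independent standard Gaussian vector, $H(\xi+Z)$ is continuous. This follows from (E1), since $H(\xi+Z)-H(Z)$ is a mutual information. Moreover $H(Z)\le H(\xi+Z)\le C+C\,\mathbb E\log(1+|\xi|)$.

### 5.2 Proof of Theorem 2.1

The variables $t_0,\dots,t_d$ are independent, and $t_1,\dots,t_d$ have the same law. Constants below do not depend on $\eta\le1$.

**Step 1: ratios.** Put $q_c=p_c(1-p_c)$ and $L=\max_c\log s_{y_c}$. The largest $p_c$ has the largest $q_c$, and every other index satisfies $q_c\ge p_c/2$. Since $p\log(2/p)$ is bounded, (3) gives
$$
\sum_cp_c(L-\log s_{y_c})\le C.
$$
It also gives $L\le C-\log s_o$. By mass transport,
$$
\mathbb E\sum_cp_c\log s_{y_c}=\mathbb E(1-\eta s_o)\log s_o.
$$
Combining these three facts,
$$
\mathbb EL\le\mathbb E\log s_o-2\eta\,\mathbb E(s_o\log s_o)+C\le\mathbb E\log s_o+C'.
$$
Thus $\mathbb E(L-\log s_{y_c})\le C'$ for each $c$, and all ratios $q_c/q_{c'}$ are tight. The smaller of two $p_c$ is at most $1/2$. It follows that
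$$
\min(t_1,t_2)/t_0\quad\text{and}\quad\min(t_0,t_1)/t_2\quad\text{are tight.} \tag{6}
$$

**Step 2: tightness.** Let $b_\varepsilon$ be an upper $\varepsilon$-quantile of $t_1$. By independence and the first part of (6), $b_\varepsilon/t_0$ is tight. The second part then shows that $b_\varepsilon/t_2$ is tight. This holds for every $\varepsilon$, so $\log(t_1/b)$ is tight, where $b=b_{1/2}$.

Two steps of (2) give, with independent copies on the right,
$$
t_0\overset{\mathcal L}=\frac{|z|^2}T,\qquad t_1\overset{\mathcal L}=\frac{|a|^2T}{|z|^2+T(\eta+t_2'+\dots+t_d')},\qquad T=\eta+t_1+\dots+t_d.
$$
The last fraction is at most $|a|^2/t_2'$, so $b$ is bounded.

Suppose that $b\to0$ along a sequence. Then $\eta\to0$ and $\eta/b$ stays bounded. A subsequential limit $\tau\in(0,\infty)$ of $t_1/b$ stochastically dominates $|a/z|^2(\tau_1+\dots+\tau_d)$. Iterating $\ell$ times, $\tau$ dominates $\sum_v\Pi_v\tau_v$. Here $v$ runs over generation $\ell$ of a $d$-ary tree, $\Pi_v$ is the product of the factors $|a/z|^2$ along the path to $v$, and the $\tau_v$ are independent copies of $\tau$.

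We use the free energy of directed polymers on trees [18]. For i.i.d. factors $x$ bounded above and away from zero, almost surely
$$
\frac1\ell\log\sum_v\Pi_v\to\inf_{0<\theta\le1}\frac1\theta\log(d\,\mathbb Ex^\theta).
$$
In our case this limit is $\log(\rho^2/|z|^2)>0$. Choose $\varepsilon$ with $\mathbb P(\tau<\varepsilon)\le1/4$. By Markov's inequality, $\sum_v\Pi_v\tau_v\ge\frac\varepsilon2\sum_v\Pi_v$ with probability at least $1/2$. This contradicts $\tau<\infty$. Hence all $\log t_c$ are tight.

**Step 3: moments.** Let $\phi(K)=\max_c\mathbb P(t_c>K)$ and $\psi(K)=\max_c\mathbb P(t_c<1/K)$. A large message needs all its $d\ge2$ inputs to be small, and a small message needs one large input. So, for large $K$,
$$
\phi(K)\le\psi(K/C)^2,\qquad\psi(K)\le d\,\phi(K/C).
$$
Together with tightness, this gives uniform decay faster than any power of $K$.

**Step 4: convergence.** Let $(m,m')$ be a joint limit in law of the solutions along two sequences $\eta,\eta'\to0$. Both satisfy (3) with $\eta=0$. Hence $\log(q_c/q_c')$ is a sum of two terms attached to the ends of the edge, while $p-p'$ sums to zero at every node. Mass transport gives
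$$
\mathbb E\sum_c(p_c-p_c')\log(q_c/q_c')=0. \tag{7}
$$

We claim that the sum is positive unless $p=p'$, which is the strict form of the concavity in [14]. It suffices to show that on the open simplex
$$
\sum_cx_c^2\,\frac{1-2p_c}{q_c}>0\qquad\text{whenever }x\ne0,\ \sum_cx_c=0.
$$
This is clear if all $p_c\le1/2$, since at most one equals $1/2$. Suppose instead that, say, $p_0>1/2$. The function $f(p)=p(1-p)/(1-2p)$ is strictly superadditive on $(0,1/2)$. By Cauchy–Schwarz,
$$
x_0^2\le\sum_{c\ge1}f(p_c)\sum_{c\ge1}\frac{x_c^2}{f(p_c)}<f(1-p_0)\sum_{c\ge1}\frac{x_c^2}{f(p_c)},
$$
which proves the claim.

So (7) forces $p=p'$. By (3), the ratios $m/m'$ on $o\to o'$ and on $o'\to o$ are then inverse to each other. They are also independent and identically distributed, so both equal 1. The messages are therefore Cauchy in probability. ∎

### 5.3 Proof of Theorem 3.1

Let $r_N=\lfloor\log\log N\rfloor$. Let $\mathcal T_N$ be an event of probability tending to one on which:

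- the conclusion of Lemma 5.1 holds;
- all but $\sqrt N$ balls of radius $r_N$ are trees;
- the empirical law of the environments is uniformly $o(1)$-close to the law of $w$.

The last two properties follow from first and second moment bounds. None of the three involves $z$.

**Step 1: waves are not steep.** Suppose a right $k$-wave $u$ has fewer than $\delta N$ nonzero entries. Let $I$ be a component of its support, where two columns are adjacent if they share a row. A row joined to $I$ by exactly one edge lies in the support of $Xu$. So $|I|\le2k$ by Lemma 5.1, and $I$ with its adjacent rows lies in the ball of radius $4k$ around such a row. This finite subtree has two leaves, both in the support of $Xu$. That contradicts the disjointness of the balls. Hence $|u|_\delta>0$.

Normalize $|u|_\delta=1$. For $t\ge1$ let $I_t=\{|u|>t\}$, and take a constant $K>D\max|w|/\min|w|$. If a row has exactly one edge to $I_{Kt}$ and $Xu$ vanishes there, it has a neighbour in $I_t\setminus I_{Kt}$. Therefore
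$$
D(|I_t|-|I_{Kt}|)\ge|I_{Kt}|/2-k.
$$
Iteration gives $|I_t|\le2k+CNt^{-\theta}$ for some $\theta>0$. Set the $2k$ largest entries to zero. This does not affect limit laws, and it leaves an empirical moment of order $\theta/2$ that is bounded. The same applies to $v$.

**Step 2: the events $\mathcal G_N$.** A *field* $\xi$ is a complex function on rows and columns. Its *local law* is the law of the pullback of weights and field to $\mathbb T$ from a uniform row. This law is invariant. For each integer $L$, the invariant laws with $\mathbb E(|\xi_o|^{1/L}+|\xi_{o'}|^{1/L})\le L$ form a compact set $\mathcal K_L$.

Call $\nu\in\mathcal K_L$ *attainable* if, for each neighbourhood of $\nu$ in $\mathcal K_L$, the following probability does not tend to zero: $\mathcal T_N$ holds and some field has its local law in that neighbourhood. By compactness and a diagonal argument in $L$, there are events $\mathcal G_N\subset\mathcal T_N$, of probability tending to one, along which every limit of local laws in any $\mathcal K_L$ is attainable.

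By Step 1, it now suffices to study an attainable law of $(w,\xi^0)$ such that
$$
\sum_{y\sim x}w_{xy}\xi^0_y=0\quad\text{at every node }x. \tag{8}
$$

**Step 3: an entropy inequality.** Along a subsequence there are events $\mathcal E_N\subset\mathcal T_N$, of probability at least $1/N$, on which we can measurably choose fields whose local laws lie in $\mathcal K_L$ and converge uniformly to this law. We condition on $\mathcal E_N$.

Fix $\eta>0$. Add to the chosen field independent Gaussian noises on the columns and on the rows, with the covariances of Section 5.1 for the finite matrix $X$. Call the result $\xi_N$. Its local law converges in probability to that of $(w,\xi)$, where $\xi=\xi^0+Z$ and, given $w$, the two noises on $\mathbb T$ are independent of each other and of $\xi^0$. Indeed, the covariances converge locally by polynomial approximation. They are bounded by $1/\eta$, so the Gaussian Poincaré inequality gives concentration.

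The star of a node consists of the node and its neighbours. For an invariant process $\chi$ put
$$
\mathcal S(\chi)=\sum_{x\in\{o,o'\}}H(\chi\text{ on the star of }x)-\sum_cH(\chi_o,\chi_{y_c}),\qquad\mathcal V(\chi)=H(\chi_o)+H(\chi_{o'}).
$$
We claim that
$$
\lim\frac1NH(\xi_N\mid X)\le\mathbb E\,\mathcal S_w(\xi), \tag{9}
$$
where $\mathcal S_w$ is the same expression computed under the conditional law given $w$.

Discretize $a$ to $\bar a$ by a finite partition with null boundaries. Let $\bar X$ consist of the permutations and the discretized weights. The *mark* $\mathsf m_x$ of a node lists the discretized weights within distance $R\ge1$ of it in the covering tree.

The marks on the two stars reveal, in total, $2(1+d+\dots+d^R)$ edges of each colour. The marks on the $D$ edges reveal one fewer. Hence $\mathcal S(\mathsf m)=dH(\bar a)$. On $\mathcal E_N$ the frequencies of the values of $\bar a$ are typical, so
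$$
H(\bar X)\ge D\log N!+N\mathcal S(\mathsf m)-o(N). \tag{10}
$$

Let $\chi$ consist of the mark and the cell of $\xi_N$ in a finite partition of $\mathbb C$ with null boundaries. We count the permutations compatible with given labels $\chi$ and given empirical star laws. There are polynomially many such laws.

First choose, for every node, the labels of its neighbours. The number of choices is at most the exponential of $N$ times the two empirical star entropies minus $N\mathcal V$. Then match the half-edges of colour $c$ that carry the same pair of labels. There are at most $N!\exp(-NH_c+O(\log N))$ matchings, where $H_c$ is the empirical entropy of that pair. This gives
$$
H(\bar X\mid\chi)\le D\log N!+N(\mathcal S-\mathcal V)(\chi)+o(N). \tag{11}
$$

Subadditivity, concavity and (E1) give $H(\mathsf m,\xi_N)\le N\mathcal V(\mathsf m,\xi)+o(N)$. The marks are a function of $\bar X$, so
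$$
H(\bar X)+H(\xi_N\mid X)\le H(\bar X,\xi_N)\le H(\mathsf m,\xi_N)+H(\bar X\mid\chi).
$$
The quantity $\mathcal S-\mathcal V$ is a signed sum of relative entropies with respect to products of marginals. These are finite for $(\mathsf m,\xi)$, because the noise is nondegenerate. Refining the partition of $\mathbb C$ and using (10) and (11), we obtain
$$
\lim\frac1NH(\xi_N\mid X)\le\mathcal S(\mathsf m,\xi)-\mathcal S(\mathsf m).
$$
The right side is $\mathcal S(\xi)$ with each entropy conditioned on the marks of the same nodes. Let the marks increase so as to generate $w$. Monotone convergence of mutual information gives (9).

**Step 4: removing $\eta$.** Given $w$, put $\hat\xi_x=\xi_x/\sqrt{s_x}$. At a node $x$ consider the vector
$$
\big(\sqrt{s_x/p_{xy}}\;w_{xy}\xi_y\big)_{y\sim x}=\Big(\sqrt{1-p_{xy}}\,\frac{w_{xy}}{|w_{xy}|}\,\hat\xi_y\Big)_{y\sim x}.
$$
Let $\mathcal H_x$ be the hyperplane orthogonal to $(\sqrt{p_{xy}})_y$, and let $\zeta_x$ be the projection of this vector on $\mathcal H_x$. By (8), the contribution of $\xi^0$ lies in $\mathcal H_x$. By (4), the noise is standard on $\mathcal H_x$ and has an independent normal component of variance $\eta s_x$.

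Given $w$, the entropy of $\hat\xi$ on the star of $x$ is therefore
$$
H_w(\zeta_x,\hat\xi_x)+\log(\pi e\eta s_x)-\sum_y\log(1-p_{xy}).
$$
Passing from $\hat\xi$ to $\xi$ adds $2\mathbb E\log s_o$ to $\mathbb E\mathcal S_w$. By (5), the left side of (9) equals
$$
2\log(\pi e\eta)+4\mathbb E\log s_o-2\sum_c\mathbb E\log(1-p_c).
$$
All the explicit terms cancel, and (9) becomes
$$
0\le\mathbb E\Big[\sum_{x\in\{o,o'\}}H_w(\zeta_x,\hat\xi_x)-\sum_cH_w(\hat\xi_o,\hat\xi_{y_c})\Big]. \tag{12}
$$
Each vector in (12) is a linear image of $\xi^0$ plus standard Gaussian noise. By Theorem 2.1 and (E2), these entropies converge in probability as $\eta\to0$ and are uniformly integrable. So (12) holds at $\eta=0$, where $\sum_yp_{xy}=1$.

**Step 5: the case of equality.** Work at $\eta=0$, given $w$. Let $h_x=H_w(\hat\xi_x)$, and let $I_{xy}$ be the mutual information of $\hat\xi_x$ and $\hat\xi_y$. Put
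$$
B_x=h_x+\sum_y(1-p_{xy})h_y,\qquad\mathcal D_x=\sum_y(1-p_{xy})h_y-H_w(\zeta_x).
$$
Lemma 5.2 gives $\mathcal D_x\ge0$. Let $y^*$ maximize $p_{xy}$. We have the two bounds
$$
H_w(\zeta_x,\hat\xi_x)\le B_x-\sum_y(1-p_{xy})I_{xy},\qquad H_w(\zeta_x,\hat\xi_x)\le B_x-\mathcal D_x-I_{xy^*}.
$$
The first is Lemma 5.2 applied conditionally on $\hat\xi_x$. The second holds because a coordinate of $\zeta_x$ is a multiple of $\hat\xi_{y^*}$.

Let $p'\ge p''$ be the two largest $p_{xy}$. Since $D\ge3$, we have $p'+p''<1$. We can thus choose $\theta_x\in(0,1)$ with
$$
\frac1{2(1-p'')}<\theta_x<\frac1{2p'}.
$$
Average the two bounds with weights $\theta_x$ and $1-\theta_x$. Each $I_{xy}$ then has a coefficient $\theta_{xy}>1/2$. By mass transport, $\mathbb E(B_o+B_{o'})=D\,\mathbb E(h_o+h_{o'})$. So (12) gives
$$
0\le\mathbb E\sum_c(1-\theta_{oy_c}-\theta_{y_co})I_{oy_c}-\mathbb E\sum_{x\in\{o,o'\}}(1-\theta_x)\mathcal D_x.
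$$
All $I_{xy}$ and $\mathcal D_x$ therefore vanish almost surely.

Dividing characteristic functions by those of the noise, we see that $\xi_x^0$ and $\xi_y^0$ are independent given $w$ whenever $x\sim y$. By Lemma 5.2, the noiseless part of $\zeta_x$ is Gaussian with real covariance $\Pi_{\mathcal H_x}\otimes A_x$, for some $2\times2$ matrix $A_x$.

**Step 6: the covariance.** We treat columns, the case of rows being identical. For every column $y$ adjacent to a row $x$, the variable $(w_{xy}/|w_{xy}|)\,\xi_y^0/\sqrt{s_y}$ has real covariance $A_x$. So the conditional variance of $\xi^0_y/\sqrt{s_y}$ is the same on all columns. By ergodicity it is a constant $\lambda\ge0$.

Let $\kappa_y$ be the conditional mean of the square of the centred variable $\xi^0_y/\sqrt{s_y}$. In the same way $|\kappa_y|$ is constant. Suppose it is nonzero, and normalize it to 1. Along a path from $y$ to $y'$ that alternates the colours 0 and 1,
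$$
\kappa_y=\omega_1\cdots\omega_\ell\,\kappa_{y'},
$$
where the $\omega_j$ are independent copies of $\omega=(a/z)^2/|a/z|^2$.

Approximate $\kappa$ within $\varepsilon$ in $L^1$ by a unimodular function of a ball of radius $R$. This gives $1-2\varepsilon\le|\mathbb E\omega|^{\ell-2R}$ for all large $\ell$, so $\omega$ is constant. Mixing then gives $|\mathbb E\kappa|=1$. So $\kappa$ is constant and $\omega=1$, which contradicts admissibility. Hence $\kappa=0$, and the covariance is circular and equal to $\lambda\Sigma$.

**Step 7: the mean.** Let $\mu_y=\mathbb E(\xi_y^0\mid w)$. It solves (8) at the rows. If $a=1$, it is constant and $(z-d)\mu=0$, so it vanishes.

Suppose $a$ is symmetric. Attach an independent uniform sign to each edge of colour 0, and give that sign $\epsilon_x$ to both its ends. Put $w'_{xy}=\epsilon_xw_{xy}\epsilon_y$. Then $w'$ has the law of $w$ and is independent of $\epsilon$.

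The same operation preserves the law of the finite matrix. By the law of large numbers for the signs, $(w',\epsilon\xi^0)$ is attainable. By Steps 5 and 6, $\epsilon_y\xi_y^0$ is Gaussian given $w'$, with variance a constant times $s_y$. It is centred, since reversing all the signs fixes $w'$. Thus $\mathbb E|\mu_y|^2\le\mathbb E|\xi^0_y|^2<\infty$.

For a finite set $A$ of edges of colour 0, let $\epsilon_A$ be the product of their signs, and put
$$
\psi_A(y)=\mathbb E(\epsilon_y\mu_y\epsilon_A\mid w').
$$
Then $\psi_\emptyset=0$, and each $\psi_A$ solves (8) for $w'$ at the rows. The translates of a nonempty $A$ are distinct, because the group has no torsion. Invariance and Parseval's identity give $\mathbb E\sum_y|\psi_A(y)|^2\le\mathbb E|\mu_{o'}|^2$.

The operator on the tree has no kernel in $\ell^2$. Indeed, the projection on its kernel has diagonal at most $\eta s_y$, evaluated at any $\eta>0$, and this tends to zero by Theorem 2.1. So all $\psi_A$ vanish, and $\mu=0$.

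Finally, the normalization gives $\mathbb P(|\xi_{o'}^0|>1)\le\delta\le\mathbb P(|\xi_{o'}^0|\ge1)$. This forces $\lambda>0$ and $\mathbb Ee^{-1/(\lambda s)}=\delta$. ∎

### 5.4 Proof of Theorem 2.2

We may assume $n\ge3$. Until Step 5, replace $z$ in $X$ by any sequence $z_N\to z$ for which $X$ is almost surely invertible. This excludes countably many values. Put $\Gamma=z_NG(z_N)$, so that $(\Gamma f)(i)=Y_{0,i}(X^{-1}f)$.

Solve (2) in the environment of row $i$ with $\eta=\eta_N$, and call the resulting values $t_{c,i}$. Let $\eta_N\to0$ slowly. Then, uniformly on $\mathcal T_N$, the empirical law of $(w_N^{(i)},(t_{c,i})_c)$ tends to the law of $(w,(t_c)_c)$ at $\eta=0$. Define
$$
\alpha_i=t_{0,i},\quad\gamma_i=\sum_{c\ge1}t_{c,i},\quad\tilde s_i=\frac1{\alpha_i+\gamma_i},\quad p_i=\alpha_i\tilde s_i,\quad s_i=\frac{\alpha_i\gamma_i\tilde s_i}{|z|^2}.
$$

Choose lists $J,F,S$ of $n$, $k$ and $k^3$ independent uniform rows. With probability tending to one, their balls of radius $r_N$ are disjoint trees. By exchangeability it suffices to study $\Gamma_{JJ}$. Let $\mathbf w$ denote the environments of $J$, and let
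$$
\mathcal R_A=\{u:Xu\text{ vanishes outside }A\}.
$$
We write $o_P(1)$ for convergence to zero in probability as $N\to\infty$ and then $k\to\infty$.

Given permutations $\tau=(\tau_0,\dots,\tau_d)$ of $J$, the *switching* $\tau$ replaces $(\sigma_ci,w_{c,i})$ by $(\sigma_c\tau_ci,w_{c,\tau_ci})$ for $i\in J$. It has three properties:

- It preserves the law of $X$.
- It leaves $\mathcal R_A$ unchanged whenever $A\supset J$, and it permutes the linear forms $Y_{c,i}$.
- It permutes the $t_{c,i}$ in the same way, up to $o_P(1)$. This holds for slowly decreasing $\eta_N$, because the branches are unchanged up to depth $r_N-1$.

**Step 1: a quadratic form.** On $\mathcal R_{F\cup J}$ put
$$
\|u\|^2=\frac1{k^2|z|^2\,\mathbb Es}\sum_{j\in S}|Y_{0,j}(u)|^2.
$$
For large $k$, Lemma 5.3 shows that this is a norm with probability tending to one. Let $Y(u)=(Y_{c,i}(u))_{0\le c\le d,\ i\in J}$. On the range of $Y$ define
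$$
Q(y)=\min\{\|u\|^2:\ u\in\mathcal R_{F\cup J},\ Y(u)=y\},\qquad Q_*(y)=\sum_{c,i}\frac{|y_{c,i}|^2}{t_{c,i}}.
$$
Let $L_\tau=\{y:\sum_cy_{c,\tau_ci}=0\text{ for all }i\in J\}$. Note that $Y(u)\in L_{\rm id}$ exactly when $u\in\mathcal R_F$.

Condition on $X$ and $F$, and take the basis of $\mathcal R_F$ given by Lemma 5.3. In the limit $N\to\infty$, the Gram matrix of $\|\cdot\|^2/k$ is an average of $k^3$ independent matrices of mean $I$. Its mean squared Hilbert–Schmidt error is $O(1/k)$.

Let $\mathbf Y$ be the matrix of $Y$ in this basis. In the limit, given $\mathbf w$, each fixed linear combination of the rows of $\mathbf Y$ has i.i.d. Gaussian entries. By the law of large numbers and polarization,
$$
k^{-1}\mathbf Y\mathbf Y^*=\bigoplus_{i\in J}\Sigma_i+o_P(1),
$$
where $\Sigma_i$ is the matrix $\Sigma$ built from $(t_{c,i})_c$. The inverse of $\bigoplus_i\Sigma_i$ on $L_{\rm id}$ is the restriction of $Q_*$. So, with probability $1-o(1)$, the range of $Y$ contains $L_{\rm id}$, and $Q-Q_*=o_P(1)$ there.

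Switchings preserve the law of $X$, the space $\mathcal R_{F\cup J}$ and its norm. The same conclusion therefore holds on each $L_\tau$. Lemma 5.4 now gives
$$
Q-Q_*=o_P(1)\quad\text{on the whole hyperplane }\sum_{c,i}y_{c,i}=0. \tag{13}
$$

**Step 2: the local part of the resolvent.** For $f\in\mathbb C^J$, let $u_f$ be the element of $\mathcal R_{F\cup J}$ of least norm with $(Xu_f)|_J=f$. By least squares, $(Y_{0,i}(u_f))_{i\in J}=R_{JJ}f$, where
$$
R=\Gamma-\Gamma_{\cdot F}\,(\Gamma_{SF})^+\,\Gamma_{S\cdot}
$$
and $+$ denotes the pseudo-inverse.

The vector $Y(u_f)$ minimizes $Q$ under the constraints $\sum_cy_{c,i}=f_i$. The minimizer of $Q_*$ under these constraints has $y_{0,i}=p_if_i$. So (13) gives
$$
(R_{JJ}-\operatorname{diag}p)f=o_P(1)\quad\text{whenever }\sum_if_i=0. \tag{14}
$$
In particular $R_{ij}-R_{ij'}=o_P(1)$ for distinct $i,j,j'\in J$.

Given $X,F,S$ and $i$, the row $R_{i\cdot}$ is a left wave, and $j,j'$ are independent and uniform. By Theorem 3.1, the ratio $R_{ij}/(R_{ij}-R_{ij'})$ converges in law to a finite variable whose law does not depend on $k$. Hence $R_{ij}=o_P(1)$. With (14), this gives
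$$
\Gamma_{JJ}=\operatorname{diag}p+\Gamma_{JF}\,(\Gamma_{SF})^+\,\Gamma_{SJ}+o_P(1). \tag{15}
$$

**Step 3: the first symmetry.** Define the matrix $\Omega^N$ by
$$
\Omega^N_{ij}=\frac{\Gamma_{ij}-p_i\delta_{ij}}{|z|\sqrt{s_i\tilde s_j}},\qquad i,j\in J.
$$
Condition on $X,F,S$. Apply Lemma 5.3 to the right waves spanned by $\Gamma_{\cdot F}$ and the left waves spanned by $\Gamma_{S\cdot}$. Then (15) reads
$$
\Omega^N=\Phi B\Psi+o_P(1).
$$
Here $B$ is fixed by the conditioning, and $\Phi,\Psi$ tend to independent standard Gaussian matrices, independent of $\mathbf w$.

Adding a small matrix moves a graph by a linear map close to the identity. The error is therefore uniformly small on the Grassmannian, whatever the size of $B$. Apply Lemma 5.5 and let $k\to\infty$. In every subsequential limit, the law of $\operatorname{graph}\Omega^N=\{(\Omega^Nf,f)\}$ given $\mathbf w$ is invariant under $U(n)\times U(n)$.

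**Step 4: the second symmetry.** Let $W\subset\mathbb C^J\oplus\mathbb C^J$ be the image of $\mathcal R_J$ under
$$
u\mapsto\Big(\big(\alpha_i^{-1/2}Y_{0,i}(u)\big)_i,\ \big(\gamma_i^{-1/2}\textstyle\sum_{c\ge1}Y_{c,i}(u)\big)_i\Big).
$$
For $u=X^{-1}f$ this vector is $(\alpha^{-1/2}\Gamma_{JJ}f,\ \gamma^{-1/2}(1-\Gamma_{JJ})f)$. The unitary map
$$
(x_i,y_i)\mapsto\big(\sqrt{1-p_i}\,x_i-\sqrt{p_i}\,y_i,\ \sqrt{p_i}\,x_i+\sqrt{1-p_i}\,y_i\big)
$$
sends $W$ to $\operatorname{graph}\Omega^N$.

Pass to a subsequential limit of $(\mathbf w,W)$. By Step 3, the law of $W$ given $\mathbf w$ is invariant under the stabilizer $K_\Delta\subset U(2n)$ of
$$
\Delta=\operatorname{span}\{(\sqrt{\alpha_i}\,e_i,\ \sqrt{\gamma_i}\,e_i):i\in J\}.
$$

Now switch the edges of colour 0 by a transposition $\tau$. This preserves the limit law. It permutes the first $n$ coordinates of $W$, and it acts bijectively on $\mathbf w$ by exchanging two branches. So the law of $W$ given $\mathbf w$ is also invariant under $K_{\Delta'}$, where
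$$
\Delta'=\operatorname{span}\{(\sqrt{\alpha_{\tau i}}\,e_{\tau i},\ \sqrt{\gamma_i}\,e_i):i\in J\}.
$$

We have $\Delta'\ne\Delta$. Since $n\ge3$, the two spaces share a nonzero vector, so also $\Delta'\ne\Delta^\perp$. Thus $K_\Delta$ and $K_{\Delta'}$ have different Lie algebras.

The complement of the Lie algebra of $K_\Delta$ in $\mathfrak u(2n)$ is $\operatorname{Hom}(\Delta,\Delta^\perp)$, an irreducible real representation of $K_\Delta$. A closed group containing both stabilizers is therefore $U(2n)$. Hence $W$ is uniform given $\mathbf w$, and so is the limit of $\operatorname{graph}\Omega^N$.

A uniform subspace is the column space of a $2n\times n$ Gaussian matrix. It is almost surely the graph of $\Xi_1\Xi_2^{-1}$. So $\Omega^N$ tends to a spherical matrix independent of $\mathbf w$. The phase $|z|/z$ does not change its law, and the limit law at $z_N$ follows.

**Step 5: return to $z$.** Choose $z_N$ so close to $z$ that two properties hold with probability tending to one. If $z$ is not an eigenvalue, then $\|G(z_N)-G(z)\|\le1/N$. Every entry of $G$ with a pole at $z$ has modulus at least $N$ at $z_N$.

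Suppose $M\in\mathcal G_N$ has the eigenvalue $z$. The nonzero columns and rows of the leading Laurent coefficient of $G$ at $z$ are eigenvectors. By Theorem 3.1, each has only $o(N)$ zero entries. One column is nonzero, so all but $o(N)$ rows are nonzero. Thus all but $o(N^2)$ entries of $G$ have a pole at $z$. Since $G_{12}(z_N)$ is tight, this event has probability tending to zero. The theorem follows. ∎

### 5.5 Lemmas

**Lemma 5.1.** *There is $\delta>0$ such that, with probability tending to one, every set $I$ of at most $\delta N$ columns has at least $|I|/2$ rows joined to it by exactly one edge. The same holds with rows and columns exchanged.*

*Proof.* Let $\ell=\lfloor10j/9\rfloor+1$. For $j\le\delta'N$, the expected number of sets of $j$ nodes spanning at least $\ell$ edges is at most
$$
\binom{2N}j\binom{Dj}\ell\Big(\frac{2j}N\Big)^\ell\le\big(C(j/N)^{1/9}\big)^j.
$$
For small $\delta'$, the sum over $j$ tends to zero.

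Take $\delta=\delta'/(D+1)$. Suppose $b$ of the edges from $I$ end in rows that receive at least two such edges. There are at most $b/2$ of these rows, so $b\le\frac{10}9(|I|+b/2)$. Thus $b\le\frac52|I|$, and $D|I|-b\ge|I|/2$. ∎

**Lemma 5.2.** *Let $p\in(0,1)^D$ with $\sum_cp_c=1$ and $D\ge3$. Let $\mathcal H\subset\mathbb C^D$ be orthogonal to $(\sqrt{p_c})$. Let $\zeta=\zeta^0+Z$, where $\zeta^0\in\mathcal H$ has a moment of some positive order and $Z$ is an independent standard Gaussian on $\mathcal H$. Then*
$$
H(\zeta)\le\sum_c(1-p_c)\,H\big(\zeta_c/\sqrt{1-p_c}\big).
$$
*If equality holds, $\zeta^0$ is Gaussian with real covariance $\Pi_{\mathcal H}\otimes A$, for some $2\times2$ matrix $A\ge0$. Here $\Pi_{\mathcal H}$ is the orthogonal projection on $\mathcal H$.*

*Proof.* We follow the heat flow method of [13]. Let $\mathcal D(t)$ be the right side minus the left side for $\zeta=\zeta^0+\sqrt tZ$. Each $\zeta_c/\sqrt{1-p_c}$ is a linear form of norm 1 on $\mathcal H$, and $\sum_c(1-p_c)=\dim\mathcal H$. So the deficit is scale invariant and vanishes for $Z$. By (E2), $\mathcal D(t)\to0$ as $t\to\infty$.

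Let $\varrho\in\mathcal H$ be the real gradient of the logarithm of the density of $\zeta$. The corresponding gradient for a marginal is a conditional expectation of $\varrho$. De Bruijn's identity therefore gives
$$
\mathcal D(1)=\frac14\int_1^\infty\sum_c\mathbb E\big|\varrho_c-\mathbb E(\varrho_c\mid\zeta_c)\big|^2\,dt\ge0.
$$
No second moment is needed. Under truncation of $\zeta^0$ the entropies converge by (E2), and the Fisher informations converge and are bounded by $C/t$.

If $\mathcal D(1)=0$, then for some $t$ we have $\varrho_c=f_c(\zeta_c)$ with smooth $f_c$, and $\sum_c\sqrt{p_c}\,f_c(\zeta_c)=0$ on $\mathcal H$. Differentiating along $\mathcal H$ shows that the real differentials of $f_c$ at $\zeta_c$ and of $f_{c'}$ at $\zeta_{c'}$ are equal. Since $D\ge3$, these two arguments vary independently. So all the differentials equal one constant matrix. Hence $\zeta$ is Gaussian with a covariance of the stated form. Dividing characteristic functions gives the same for $\zeta^0$. ∎

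**Lemma 5.3.** *In the setting of Theorem 3.1, consider a space of right waves and a space of left waves, of fixed dimensions. Every subsequence has a further subsequence along which these spaces have bases $(u_j)$ and $(v_l)$ with the following limit at a uniform row, given $w$.*

1. *For every row vector $b\in\mathbb C^D$, the variables $\sum_cb_cY_c(u_j)$ are i.i.d. centred circular Gaussians of variance $b\Sigma b^*$.*
2. *The values of the $v_l$ are i.i.d. centred circular Gaussians of variance $\tilde s$, independent of $(Y_0(u_j))_j$.*

*Proof.* The function $|\cdot|_\delta$ is continuous, homogeneous and positive on nonzero vectors of the space. Choose a basis with $|u_j|_\delta=1$ that maximizes the modulus of the determinant. Replacing one basis vector at a time shows that
$$
\Big|\sum_jx_ju_j\Big|_\delta\ge\max_j|x_j|.
$$
Do the same for the left waves, and pass to a joint limit, which exists by tightness.

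For fixed $x\ne0$, the entries of $\sum_jx_ju_j$ are tight, so its quantile is also bounded above. Theorem 3.1 describes its limit, with a constant $\lambda(x)>0$ in place of $\lambda$. Being a variance, $\lambda(x)$ is a positive definite Hermitian form in $x$. Make the basis orthonormal for this form. The claims follow from the Cramér–Wold theorem, applied given $w$. ∎

The sequences in Lemma 5.3 are arbitrary. Its consequences that do not mention a basis are therefore uniform over the conditionings used in Section 5.4.

**Lemma 5.4.** *Let $n\ge2$ and $D\ge3$. The spaces $L_\tau$ span the hyperplane $L=\{\sum_{c,i}y_{c,i}=0\}$. The norm of a Hermitian form on $L$ is at most a constant times the largest norm of its restrictions to the $L_\tau$.*

*Proof.* The vectors $e_A-e_B$, for indices $A,B$ of different colours, span $L$. Each lies in some $L_\tau$. By finite dimensionality, it remains to show that a Hermitian form vanishing on every $L_\tau$ vanishes on $L$.

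Two of these vectors lie in a common $L_\tau$ unless, up to sign, they are $e_A-e_B$ and $e_A-e_{B'}$ with $B\ne B'$ of the same colour. In that case choose $E$ of a third colour, and write
$$
e_A-e_{B'}=(e_A-e_E)+(e_E-e_{B'}).
$$
Each summand lies in a common $L_\tau$ with $e_A-e_B$. So all the pairings vanish. ∎

**Lemma 5.5.** *Let $\Phi_N$ and $\Psi_N$, of fixed sizes $n\times k$ and $l\times n$, converge jointly with $\mathbf w$ to independent standard complex Gaussian matrices that are independent of $\mathbf w$. Let $B_N$ be arbitrary deterministic matrices. Every limit in law of $\operatorname{graph}(\Phi_NB_N\Psi_N)$ is independent of $\mathbf w$ and invariant under $U(n)\times U(n)$.*

*Proof.* The Plücker vector of $\operatorname{graph}(\Phi B_N\Psi)$ is a nonzero polynomial map $P_N(\Phi,\Psi)$ of degree at most $2n$. For unitary $U,V$ it satisfies
$$
P_N(U\Phi,\Psi V^*)=\det(V^*)\,\textstyle\bigwedge^n(U\oplus V)\,P_N(\Phi,\Psi).
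$$
Normalize $P_N$ in the finite-dimensional space of such maps, and pass to a limit $P\ne0$. It satisfies the same identity, and it is almost surely nonzero at Gaussian arguments. The graphs thus converge in law to the subspace with Plücker vector $P(\Phi,\Psi)$. Its law is invariant, because the Gaussian laws are. ∎
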